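# Existence of Continuous-time Dynamic Shortest Paths is Undecidable for Algebraic Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract** We study continuous-time dynamic shortest paths with time windows and transit times of both signs. Under mild conditions on the costs, Koch and Nasrabadi proved that rational transit times guarantee a shortest path and strong duality. They also showed that both can fail for irrational transit times. We ask whether the good instances can be recognized when all data are real algebraic numbers and the cost of a path is its total waiting time. We show that the optimal value can then be computed to any precision, but that it is undecidable whether this value is attained. Undecidability holds for one fixed network with a single arc of negative transit time, where only the time horizon varies and the optimal value is always zero. It follows that strong duality is undecidable, and so is reachability for two-clock timed automata with real algebraic constants.

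**Keywords** Shortest Path Problem · Duality Theory · Undecidability · Interval Translation Maps · Hilbert's Tenth Problem

**Mathematics Subject Classification** 05C38 · 90C46 · 03D35 · 37E05

## 1 Introduction

In the *dynamic shortest path problem* we travel from a source at time 0 to a sink at a given time Θ. Traversing an arc changes the time by the transit time of the arc, and waiting at nodes is possible at some cost. Negative transit times arise in the residual networks of flows over time. Once they are present, a path in a bounded time interval can have arbitrarily many arcs, and a shortest path need not exist.

Koch and Nasrabadi [7] establish existence and strong duality under four assumptions:

1. there is no dynamic cycle of negative cost,
2. every node has a bounded time window,
3. the costs are piecewise analytic and lower semi-continuous,
4. the transit times and the time horizon are rational.

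Their Example 6 has unit waiting costs and an irrational transit time, and its optimal value is not attained. Many irrational instances do have a shortest path, however. This suggests the following question: *can the fourth assumption be replaced by a test that recognizes exactly the instances with a shortest path?* We show that no such test exists, even for algebraic data and constant costs.

**Related Literature** Philpott [13] formulates the problem as a linear program in a space of measures and develops a duality theory for positive transit times. The extension to arbitrary signs is due to Koch and Nasrabadi [7].

A path that never waits is a run of a bounded one-counter automaton whose counter is the time. For integer data, reachability in these automata is equivalent to reachability in two-clock timed automata [5], and it is PSPACE-complete [4]. Miller [9] proves undecidability for timed automata with irrational algebraic constants by simulating counter machines with three clocks. Hieronymi, Nguyen, and Pak [6] obtain undecidability from linear inequalities with algebraic coefficients over the integers, but they need alternating quantifiers.

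Closest in method is the recent theorem of Tan and Wang [14] that reachability is undecidable for timed automata with two clocks and two unknown integer parameters. They too combine Hilbert's tenth problem with a self-similar system of interval isometries. Their solution of a Diophantine equation is stored in the unknown parameters, and the problem is decidable once these are given. In our setting every number is given, so the path itself has to carry the solution.

Two of our ingredients are borrowed. One is the interval translation map of Boshernitzan and Kornfeld [1], together with its renormalization (see also [2]). The other is the recovery of general multiplication from multiplication by powers, which follows Denef [3] and Pheidas [12].

**Our Contribution** All results concern real algebraic data and the cost given by total waiting time. Section 2 describes this problem and its linear programs. In Section 3 we show that the infimum of the path costs is computable to any precision (Theorem 1). Section 4 turns systems of constraints into networks.

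In Section 5 we express multiplication by such constraints. We conclude that, within any finitely generated group of real algebraic numbers, every recursively enumerable set of horizons in [0,1] is the set of horizons for which some network has a shortest path (Theorem 2). One negative arc suffices, and deleting it leaves an acyclic network with positive transit times. We also lower the number of clocks in Miller's undecidability result for algebraic constants from three to two.

Appendix A states the classical results that we use, and Appendix B contains three technical proofs.

## 2 Problem description and formulation

A *network* is a finite directed graph $G=(V,E)$ with a source $s$, a sink $t\ne s$, real transit times $\tau_e$, and a compact interval $I_v$ for each node $v$, called its *time window*. We allow loops and parallel arcs, although our final networks have neither. We assume $0\in I_s$ and $\Theta\in I_t$. The network is *algebraic* if all transit times and window endpoints are algebraic numbers.

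A *state* is a pair $(v,\theta)$ with $\theta\in I_v$. An arc $e=(v,w)$ can be entered at the times in
$$J_e:=I_v\cap(I_w-\tau_e),$$
and we discard arcs with $J_e=\emptyset$. A *dynamic walk* is a finite sequence of moves of two kinds:

- traversing $e=(v,w)$ leads from $(v,\theta)$ to $(w,\theta+\tau_e)$, where $\theta\in J_e$;
- waiting leads from $(v,\theta)$ to a state $(v,\theta')$ with $\theta'>\theta$.

A walk is a *dynamic path* if it visits no state twice, and it is *nonstop* if it never waits.

Throughout, the arc costs are $c_e\equiv0$ and the waiting costs are $c_v\equiv1$. Thus the first three assumptions above hold. Let $W(\Theta)$ be the infimum of the costs of all dynamic paths from $(s,0)$ to $(t,\Theta)$. A *dynamic shortest path* is one that attains this infimum. Deleting cycles does not increase the cost, so we may work with walks instead of paths.

In the linear program of [7], each arc carries a finite Borel measure $x_e\geq0$ concentrated on $J_e$. The storage at $v$ is the signed measure
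$$y_v(B):=b_v(B)-\sum_{e\in\delta^+(v)}x_e(B)+\sum_{e\in\delta^-(v)}x_e(B-\tau_e).$$
Here $b_s$ is the unit mass at 0, $-b_t$ is the unit mass at Θ, and $b_v=0$ otherwise. With $Y_v(\theta):=y_v((-\infty,\theta])$, the program reads
$$\min\ \sum_{v\in V}\int Y_v(\theta)\,d\theta\quad\text{s.t.}\quad Y_v\ge0,\quad y_v(\mathbb R)=0\quad\forall v\in V.\tag{LPM}$$
Every dynamic path gives a feasible solution of the same cost. Integration by parts turns the objective into $\Theta-\sum_e\tau_ex_e(\mathbb R)$, so the dual program of [7] becomes
$$\max\ \Theta+\pi_s(0)-\pi_t(\Theta)\quad\text{s.t.}\quad\pi_v(\theta)-\pi_w(\theta+\tau_e)\le-\tau_e\quad\forall e=(v,w),\ \theta\in J_e,\tag{LPM*}$$
where each $\pi_v$ is nondecreasing and right-continuous. *Strong duality* means that both programs attain their values and that the values agree. The next lemma is proved in Appendix B.

**Lemma 1** *Suppose that $W(\Theta)=0$. Then both programs have value 0, and (LPM\*) attains it. Moreover, the following are equivalent:*

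1. *there is a nonstop walk from $(s,0)$ to $(t,\Theta)$;*
2. *there is a dynamic shortest path;*
3. *strong duality holds.*

## 3 Computation of the optimal value

In this section the network and the horizon are algebraic. We call a state *special* if it is $(s,0)$, $(t,\Theta)$, or of the form $(\operatorname{tail}(e),\theta)$ for an endpoint θ of $J_e$. Let $X$ be the finite set of special states. A nonstop walk is *free* if none of its intermediate states is special. For $p\in X$ and $q=(v,\theta)\in X$ put
$$\ell(p,q):=\inf\{\theta-\vartheta\mid \vartheta\le\theta\text{ and there is a free walk from }p\text{ to }(v,\vartheta)\}.$$
Walks without arcs are admitted, and $\inf\emptyset=\infty$.

**Lemma 2** *$W(\Theta)$ is the distance from $(s,0)$ to $(t,\Theta)$ in the complete directed graph on $X$ with arc lengths ℓ.*

*Proof* Concatenating free walks and waiting periods shows that $W(\Theta)$ is at most this distance.

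Conversely, take a dynamic walk and enter each of its arcs as early as possible. That is, enter $e$ on arrival at its tail or at time $\min J_e$, whichever is later. By induction, no arc is entered later than before, so the new walk is feasible if it waits at $t$ until time Θ. Its total waiting time is still Θ minus the sum of the transit times. Every waiting period now ends in a special state. Hence the special states cut the walk into pieces, each consisting of a free walk and at most one waiting period. □

For each arc $e$, remove from $J_e$ the times of the special states at its tail. What remains is a finite union of open intervals. A *step* is a traversal of $e$ that starts in one of these intervals.

Fix a state $(v,\theta)$ and $\delta>0$, and put $I:=\{v\}\times(\theta-\delta,\theta)$. Let $B\subseteq V\times\mathbb R$ be the set of pairs from which $I$ can be reached by zero or more steps. The following argument resembles the usual proof that return maps of interval exchanges have finitely many branches.

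**Lemma 3** *The set $B$ is a finite union of bounded open intervals.*

*Proof* Consider an arc $e$ and one of its open intervals $(l,r)$. If $B$ contains $\{\operatorname{tail}(e)\}\times(l,l+\epsilon)$ for some $\epsilon>0$, fix one such ε. Do the same for intervals $(r-\epsilon,r)$. Let ρ be the minimum of δ and the finitely many numbers fixed in this way.

We claim that each pair in $B$ lies in an open interval of length at least ρ contained in $B$. This suffices because $B$ is bounded.

We use induction on the number of steps. The claim is clear for pairs in $I$. Suppose that a step along $e$ leads from $(u,\vartheta)$, with $\vartheta\in(l,r)$, to a pair for which the claim holds. Translating back, we find an open interval $C\ni\vartheta$ of length at least ρ with $\{u\}\times(C\cap(l,r))\subseteq B$. If $C\subseteq(l,r)$, we are done. Otherwise $C\cap(l,r)$ has $l$ or $r$ as an endpoint. Its union with the interval fixed for that endpoint is then the required interval. □

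For algebraic θ and δ, this yields the following algorithm.

> **REACHABILITY ALGORITHM**
>
> Input: A state $p$ with algebraic time, and the target $I\cup\{(v,\theta)\}$.
>
> Output: Whether the target can be reached from $p$ by steps.
>
> For $N=1,2,\dots$ do:
>
> (1) If some sequence of at most $N$ steps leads from $p$ to the target, return *yes*.
>
> (2) Test whether there is a union $B'\subseteq V\times\mathbb R$ of at most $N$ bounded open intervals such that $I\subseteq B'$, $p\notin B'$, and every step ending in $B'$ starts in $B'$. If so, return *no*.

**Lemma 4** *The* REACHABILITY ALGORITHM *terminates and is correct.*

*Proof* The test in (2) is a first-order statement about the endpoints of the intervals, so it is decidable by Fact A.1. If the target is reachable, (1) succeeds for large $N$. Otherwise (2) succeeds for large $N$ with $B'=B$, by Lemma 3.

Suppose that the algorithm returns *no*. Then $I$ is not reachable from $p$. Assume that $(v,\theta)$ is reachable, and take a sequence of steps to it without repeated states. None of these states lies in $B'$, because $p\notin B'$. Shifting the sequence to slightly earlier times gives a sequence of steps ending in $I$, and all of its states lie in $B'$. So each state of the original sequence is the right endpoint of one of the intervals of $B'$. There are at most $N$ such states, and (1) would have found the sequence. □

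**Theorem 1** *There is an algorithm that, given an algebraic network, an algebraic horizon Θ, and a rational $\epsilon>0$, decides whether $W(\Theta)$ is finite and, if so, computes it with error at most ε.*

*Proof* A free walk with at least one arc consists of a first arc followed by steps. By Lemma 4 we can therefore decide whether $\ell(p,q)<\delta$ for any rational $\delta>0$. A finite value of ℓ is at most the length of a window. So we can determine which values are finite and approximate them within $\epsilon/|X|$ by bisection. Now apply Lemma 2. □

## 4 Encoding constraints in networks

Lemma 4 relies on a target that contains an interval. We now prepare the proof that a single target state behaves very differently.

### 4.1 Modules and definable relations

A *time group* is a finitely generated additive group of real algebraic numbers. We need the one-dimensional case of the Steinitz lemma, proved in Appendix B.

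**Lemma 5** *Let $I$ be a bounded open interval that contains θ and $\theta+g_1+\dots+g_n$. If every $|g_i|$ is less than half the length of $I$, the $g_i$ can be ordered so that all sums $\theta+g_1+\dots+g_k$ lie in $I$.*

A *mixing node* for a time group Λ is a node with loops of transit times $\pm g$, where $g$ runs through a finite generating set of Λ. We always give it a window that is large compared with these generators and with all times at which it is entered or left. By Lemma 5, a walk can then change its time at this node by any required element of Λ without waiting.

A *module* $M$ is defined like an algebraic network, except that its windows are bounded *open* intervals and it has an *entry* and an *exit* in place of $s$ and $t$. Its transit times lie in a specified time group $\Gamma_M$. A *run* is a nonstop walk from the entry to the exit that starts at an arbitrary real time. Its *displacement* is the sum of its transit times. Let $D(M)$ be the set of displacements of all runs, and put
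$$D^*(M):=\{(m,\,d_1+\dots+d_m)\mid m\ge0,\ d_1,\dots,d_m\in D(M)\}\subseteq\mathbb Z\times\Gamma_M.$$
Since the windows are open, a run remains a run when its starting time is slightly changed.

We consider finite systems of constraints in which every variable ranges over a time group of its own. Two kinds of constraints are allowed:

- linear equations with real algebraic coefficients and right-hand sides;
- conditions $(m,x)\in D^*(M)$, where $m$ ranges over $\mathbb Z$ and $x$ over $\Gamma_M$.

A relation is *definable* if it is a projection of the solution set of such a system. Definable relations are closed under conjunction and existential quantification. Using integer coordinates in a basis, we see that congruences and homomorphisms between time groups are definable. In particular, this covers real Galois conjugates.

### 4.2 Construction of the network

The idea is to give each constraint its own rationally independent share of the time axis. Arriving exactly at time Θ then enforces all linear equations at once.

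**Lemma 6** *Let Γ be a time group and let $A\subseteq\Gamma\cap[0,1]$ be definable. There is an algebraic network with $I_t=[0,1]$ such that*

1. *$W(\Theta)=0$ for all $\Theta\in[0,1]$;*
2. *for $\Theta\in\Gamma\cap[0,1]$, a nonstop walk from $(s,0)$ to $(t,\Theta)$ exists if and only if $\Theta\in A$.*

*Proof* Let $(m_i,x_i)\in D^*(M_i)$, $i=1,\dots,r$, be the module constraints of a system defining $A$. After introducing copies of variables, we may assume that the variables $\Theta,m_i,x_i$ are distinct. Multiply the right-hand side of each linear equation by a new integer variable $n$. The solutions of the resulting homogeneous equations form a group. Let Σ be its projection to the coordinates $(n,\Theta,(m_i,x_i)_i)$. Then
$$\Theta\in A\iff(1,\Theta,(m_i,x_i)_i)\in\Sigma\ \text{ for some }(m_i,x_i)\in D^*(M_i),\ i=1,\dots,r.\tag{1}$$

Let $F$ be a real number field containing Γ and all $\Gamma_{M_i}$. Choose positive algebraic numbers $\zeta,\gamma_1,\gamma_2,\eta_i,\kappa_i$ that, together with 1, are linearly independent over $F$. On $\mathbb Z\times\Gamma\times\prod_i(\mathbb Z\times\Gamma_{M_i})$ define
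$$\varphi(n,\Theta,(m_i,x_i)_i):=n\zeta-\Theta+\sum_{i=1}^r(m_i\eta_i+\kappa_ix_i),$$
and put $\Lambda:=\varphi(\Sigma)+\mathbb Z\gamma_1+\mathbb Z\gamma_2$. This is a dense time group. By linear independence,
$$\varphi(z)\in\Lambda\iff z\in\Sigma.\tag{2}$$

The network has a mixing node $h$ for Λ, an arc $(s,h)$ of transit time ζ, and an arc $(h,t)$ of transit time 0. We set $I_s=I_t=[0,1]$. For each $i$ we add a copy of $M_i$ whose transit times and windows are multiplied by $\kappa_i$. An arc of transit time $\eta_i$ leads from $h$ to the entry of this copy, and an arc of transit time 0 leads from its exit to $h$.

Let Δ be the group generated by all these transit times. Shift the windows of the copies by an algebraic number so that none of their endpoints lies in Δ, and then close them. A nonstop walk from $(s,0)$ only visits times in Δ, so closing the windows does not affect it.

From $(s,0)$ we can reach $h$ without waiting at times arbitrarily close to Θ from below. This proves the first assertion.

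Now consider a nonstop walk from $(s,0)$ to $(t,\Theta)$. Suppose that it passes $m_i$ times through the copy of $M_i$, with total displacement $\kappa_ix_i$. Then $(m_i,x_i)\in D^*(M_i)$ and
$$\Theta-\zeta-\sum_i(m_i\eta_i+\kappa_ix_i)\in\Lambda.\tag{3}$$
By (2) and (1), we get $\Theta\in A$.

Conversely, let $\Theta\in A$ and choose $(m_i,x_i)$ as in (1). We perform the corresponding runs one after another. Each run has an open set of possible starting times, and since Λ is dense we can reach this set by using the loops at $h$. After the last run, the current time differs from Θ by an element of Λ, because (3) holds. We use the loops once more and move to $t$. □

**Lemma 7** *The network in Lemma 6 can be chosen so that one arc has negative transit time, all other arcs have positive transit time, and deleting the negative arc leaves an acyclic graph.*

*Proof* Choose integers $o_v$ such that the intervals $o_v+I_v$ are pairwise disjoint and $o_t<0<o_s$. Let $K$ be a large integer. The new network has nodes $s',p,q,t'$ and a node $z_e$ for every old arc $e=(v,w)$. Its arcs are as follows.

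| Arc | $(s',p)$ | $(p,z_e)$ | $(z_e,q)$ | $(q,p)$ | $(p,t')$ |
|---|---|---|---|---|---|
| Transit time | $o_s$ | $1$ | $K+\tau_e+o_w-o_v-1$ | $-K$ | $-o_t$ |

The window of $z_e$ is $o_v+1+J_e$. The windows of $s'$ and $t'$ are $[0,1]$, and those of $p$ and $q$ are large.

Represent the old state $(v,\theta)$ by $(p,o_v+\theta)$. From this state, $z_e$ can be reached without waiting exactly when $v=\operatorname{tail}(e)$ and $\theta\in J_e$. Continuing through $q$ then simulates the traversal of $e$. Likewise, $t'$ can be reached directly exactly when $v=t$, and the arrival time is θ. Hence nonstop walks in the two networks correspond to each other. Waiting in the old network can be simulated at $p$, so $W(\Theta)$ remains 0. □

## 5 Undecidability of strong duality

It remains to show that every recursively enumerable set is definable. The main task is to define multiplication.

### 5.1 Inequalities and sums

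**Lemma 8** *Weak and strict linear inequalities with real algebraic coefficients are definable.*

*Proof* The values of an affine form lie in some dense time group Γ. Let $M$ consist of an entry with window $(-\frac12,0)$, a mixing node for Γ, and an exit with window $(0,\frac12)$. Join them in this order by arcs of transit time 0. Then $D(M)=\Gamma\cap(0,1)$. Thus $x\in\Gamma$ is nonnegative if and only if $(m,x)\in D^*(M)$ for some $m$. It is positive if and only if this holds for some $m\ge1$. □

Let $R:=\mathbb Z[\sqrt2]$, and write $\bar x$ for the conjugate of $x\in R$. Put
$$T:=\{x\in R\mid 0<x<1,\ \bar x>0\}.$$
The units in $T$ are the numbers $\omega^n$ with $n\ge1$, where $\omega:=3-2\sqrt2$ (Fact A.3). Let $S(m,x)$ mean that $m\ge0$ and $x$ is a sum of exactly $m$ elements of $T$.

**Lemma 9** *The relation $S$ is definable and has the following properties.*

1. *If $S(m,x)$ holds, then $x,\bar x\ge0$ and $x\bar x\ge m^2$.*
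2. *If $u\in T$ is a unit, then $u+\dots+u$ is the only representation of $mu$ as a sum of $m$ elements of $T$.*

*Proof* Modify the module of Lemma 8. Give the arc leaving the entry the transit time $-\sqrt2$, and give the middle node loops of transit times $1$, $-1$, and $-\sqrt2$ only. By Lemma 5, the displacements are the numbers $a-b\sqrt2\in(0,1)$ with $a\in\mathbb Z$ and $b\ge1$. For $x=a-b\sqrt2\in(0,1)$ we have $b\neq0$ and $\bar x=x+2b\sqrt2$. So $\bar x>0$ if and only if $b\ge1$, and $D(M)=T$.

Every $z\in T$ satisfies $z\bar z\ge1$. The first property therefore follows from the Cauchy–Schwarz inequality.

For the second, let $z_1+\dots+z_m=mu$ with $z_i\in T$, and put $y_i:=z_i/u\in R$. Both $y_i$ and $\bar y_i$ are positive, so $y_i+\bar y_i\ge2\sqrt{y_i\bar y_i}\ge2$, with equality throughout only for $y_i=1$. Since $\sum_i(y_i+\bar y_i)=2m$, all $y_i$ equal 1. □

**Lemma 10** *There is a constant $c\in(0,1)$ with the following property. For $r\le8$ variables ranging over any time groups, there is a definable relation $L$ such that, for positive $x_1,\dots,x_r$,*
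$$x_1\cdots x_r\ge1\ \Longrightarrow\ L(x_1,\dots,x_r)\ \Longrightarrow\ x_1\cdots x_r\ge c.$$

*Proof* Put $x_i:=1$ for $r<i\le8$. The eight real embeddings $\sigma_i$ map $O:=\mathbb Z[\sqrt2,\sqrt3,\sqrt5]$ onto a lattice in $\mathbb R^8$. Choose an integer $C>1$ such that $C^8$ is at least its covolume. Let $L$ state that some $z\in O$ with $z>0$ satisfies $|\sigma_i(z)|\le Cx_i$ for all $i$.

The first implication is Minkowski's theorem (Fact A.2). The second holds with $c:=C^{-8}$, because $\prod_i\sigma_i(z)$ is a nonzero integer. □

### 5.2 Powers of a cubic unit

Lemmas 9 and 10 bound products from below. To bound them from above we use a Cantor set.

The irreducible polynomial $x^3-x^2-3x+1$ has the roots
$$\alpha=0.3111\ldots,\qquad\mu=2.1700\ldots,\qquad\nu=-1.4811\ldots,$$
and $\alpha\mu\nu=-1$. Up to a reflection, the map of Boshernitzan and Kornfeld [1] is the map $f:(0,1]\to(0,1]$ given by
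$$f(y):=\begin{cases}y+1-\alpha^2&\text{if }0<y\le\alpha^2,\\ y-\alpha^2&\text{if }\alpha^2<y\le\alpha,\\ y-\alpha&\text{if }\alpha<y\le1.\end{cases}$$
The images of the three branches are $(1-\alpha^2,1]$, $(0,\alpha-\alpha^2]$, and $(0,1-\alpha]$. Hence points of the *gap* $H:=(1-\alpha,1-\alpha^2]$ have no preimage. The following self-similarity is known [1,2], and we verify it in Appendix B.

**Lemma 11** *For $k\ge0$, the first-return map of $f$ to $(0,\alpha^k]$ is $f_k(y)=\alpha^kf(y/\alpha^k)$.*

We now ask for orbit segments with a common displacement $-p$ that end in many different places. One of these places lies in a scaled copy of the gap, and this determines $p$.

**Lemma 12** *The set $\{\alpha^k\mid k\ge1\}\subseteq\mathbb Z[\alpha]$ is definable.*

*Proof* Put $\Gamma_1:=\sqrt2\,\mathbb Z[\alpha]$ and $\Gamma_2:=\sqrt3\,\mathbb Z[\alpha]$. The sum $\mathbb Z[\alpha]+\Gamma_1+\Gamma_2$ is direct, because the degrees of $\mathbb Q(\alpha)$ and $\mathbb Q(\sqrt2,\sqrt3)$ are coprime.

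We build a module $M$ from five nodes, joined in the following order by arcs of transit time 0:

- an entry with window $(-1,0)$,
- a mixing node for $\Gamma_1$,
- a node $o$ with window $(0,1)$,
- a mixing node for $\Gamma_2$,
- an exit with window $(0,1)$.

For each branch of $f$ we add a node whose window is the interior of the domain of the branch. It has an arc of transit time 0 from $o$ and an arc back to $o$ whose transit time is the translation of the branch.

Let $g_1\in\Gamma_1$, $g_2\in\Gamma_2$, and $0<p\in\mathbb Z[\alpha]$. A run with displacement $g_1-p-g_2$ gains $g_1$ at the first mixing node, loses $p$ along an orbit of $f$, and loses $g_2$ at the second mixing node. It starts at a negative time and ends at a positive time. So there are $y$ and $n\ge1$ with
$$y=f^n(y+p),\qquad g_2<y<g_1-p.\tag{4}$$
Conversely, suppose that $y=f^n(y+p)$ with $y\notin\mathbb Z[\alpha]$. This orbit avoids the endpoints of the branches. It therefore yields a run with displacement $g_1-p-g_2$ whenever $g_2$ is slightly smaller than $y$ and $g_1$ is slightly larger than $y+p$.

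Let $P$ be the set of all $p\in\mathbb Z[\alpha]$ with $0<p\le\alpha$ such that, for each $j=10,\dots,43$, there are $g_1\in\Gamma_1$ and $g_2\in\Gamma_2$ with
$$(1,\,g_1-p-g_2)\in D^*(M),\qquad \tfrac{j}{20}\,p<g_2,\qquad g_1-p<\tfrac{j+1}{20}\,p.$$
This set is definable. We show that it consists of the powers of α.

First let $p=\alpha^{k+1}$ with $k\ge0$. Since $16/5<1/\alpha$, every $y\in(0,11p/5)$ satisfies $\alpha^{k+1}<y+p<\alpha^k$. Hence $f_k(y+p)=y$. For each $j$ we choose $y\notin\mathbb Z[\alpha]$ in $(jp/20,(j+1)p/20)$, and the density of $\Gamma_1$ and $\Gamma_2$ gives $p\in P$.

Now let $p\in P$. Choose $k\in\mathbb Z$ such that $g:=\alpha^k(1-\alpha)$ satisfies
$$p/2\le g<p/(2\alpha).$$
Then $g<1/2<1-\alpha$, so $k\ge1$. The interval $\alpha^kH=(g,(1+\alpha)g]$ lies in $[p/2,11p/5]$, and its length $\alpha g$ exceeds $p/10$. So it contains one of the intervals $(jp/20,(j+1)p/20)$ with $10\le j\le 43$. By (4), there are $y\in\alpha^kH$ and $n\geq1$ with $y=f^n(y+p)$. Moreover,
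$$y+p\le(3+\alpha)g<\alpha^{k-1}.$$
Thus $y$ is an iterate of $y+p$ under $f_{k-1}$. Put $z:=y/\alpha^{k-1}$ and $q:=p/\alpha^{k-1}$. By Lemma 11, $z$ is a proper iterate of $z+q$ under $f$, and
$$z\in(\alpha-\alpha^2,\alpha-\alpha^3],\qquad q\le2\alpha(1-\alpha)<2\alpha.$$

Each point of $(\alpha-\alpha^2,1-\alpha]$ has exactly one preimage, obtained by adding α. This applies to $z$ and to $z+\alpha$. The point $z+2\alpha$ lies in $(3\alpha-\alpha^2,3\alpha-\alpha^3]$. This interval is contained in $H$, since $3\alpha-\alpha^2>1-\alpha$ and $3\alpha-\alpha^3=1-\alpha^2$. So $z+2\alpha$ has no preimage, and $q\in\{\alpha,2\alpha\}$. As $q<2\alpha$, we obtain $p=\alpha^k$. □

### 5.3 Multiplication

We first pass from the cubic unit to quadratic units.

**Lemma 13** *There is a unit $\varepsilon\in T$ such that the set $U:=\{\varepsilon^n\mid n\ge1\}$ and the relation $w=uv$ on $U$ are definable.*

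*Proof* Put $\lambda_1:=\alpha^2$, $\lambda_2:=\nu^2$, and $\lambda_3:=\mu^2$. Then $\lambda_1<1<\lambda_2<\lambda_3$ and $\lambda_1\lambda_2\lambda_3=1$. By Lemma 12, the triples $(\alpha^k,\nu^k,\mu^k)$ with $k\geq1$ form a definable relation. Requiring the second entry to be positive leaves the triples $(\lambda_1^k,\lambda_2^k,\lambda_3^k)$ with $k\ge1$.

For $u\in T$ let $N:=u+\bar u$, which is a positive integer. Let $T_0$ be the set of all $u\in T$ for which there are $k,l\ge1$ and $x\in R$ with
$$u\le\lambda_1^{k-1},\qquad L(\lambda_1^l,\lambda_2^k,\lambda_3^k,\lambda_2^k,\lambda_3^k),\qquad S(N,x),\qquad x\le12\lambda_2^l,\qquad\bar x\le12\lambda_3^l.\tag{5}$$
This set is definable. If (5) holds, Lemmas 9 and 10 give
$$N^2\le x\bar x\le144\,\lambda_1^{-l}\le144\,c^{-1}\lambda_1^{-2k}.$$
Hence
$$u\bar u\le uN\le C_0:=12\,c^{-1/2}\lambda_1^{-1}\qquad\forall u\in T_0.\tag{6}$$

On the other hand, $T_0$ contains every unit $u\in T$. To see this, choose $k\ge1$ with $\lambda_1^k<u\le\lambda_1^{k-1}$ and put $l:=2k$. Since $uN=u^2+1\le2$, we have $N<2(\lambda_2\lambda_3)^k$. Choose $h\ge1$ with $\omega^h\le(\lambda_2/\lambda_3)^k<\omega^{h-1}$, and put $x:=N\omega^h$. Then $S(N,x)$ holds, and
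$$x\le2\lambda_2^{l},\qquad\bar x\le2\omega^{-1}\lambda_3^{l}\le12\lambda_3^l.$$
The arguments of $L$ in (5) have product 1, so (5) is satisfied.

Fix an integer $Q>\max\{C_0,1/c\}$ and define
$$U:=\{u\in T_0\mid u-1\in QR\}.$$
For $u\in U$ the positive integer $u\bar u$ is congruent to 1 modulo $Q$, so it equals 1 by (6). Thus $U$ consists of the units in $T$ that are congruent to 1 modulo $Q$. These are the positive powers of $\varepsilon:=\omega^{n_0}$, where $n_0$ is the order of ω in $R/QR$. From $\varepsilon+\bar\varepsilon-2=|(\varepsilon-1)(\bar\varepsilon-1)|\ge Q^2$ we get $\varepsilon<Q^{-2}<c$.

Finally, let $u,v,w\in U$. If $w=uv$, then $L(w,\bar u,\bar v)$ and $L(\bar w,u,v)$ hold. Conversely, these two conditions imply $c\le w/(uv)\le1/c$. The quotient is an integer power of $\varepsilon<c$, so it equals 1. □

The next step uses the second property in Lemma 9, which says that units are extreme points of the convex hull of $T$ in the plane of pairs $(x,\bar x)$.

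**Lemma 14** *The relation $x=uy$, for $u\in U$ and $x,y\in R$, is definable.*

*Proof* Every $y\in R$ has the form $(m_1-m_2)+(m_3-m_4)\sqrt2$ with integers $m_i\ge0$. So it suffices to define $x=um$ for integers $m\ge0$.

We require that there are $w_0,v,w\in U$ with $v=uw_0$ and $w=uv$ such that
$$S(m,x)\quad\text{and}\quad S(N-m,\,Z-x),\qquad\text{where }N:=v+\bar v,\quad Z:=w+\bar w_0.\tag{7}$$
Since $\bar w_0=u\bar v$, we have $Z=Nu$. If $x=um$, then (7) holds as soon as $w_0$ is so small that $N\ge m$.

Conversely, (7) represents $Nu$ as a sum of $N$ elements of $T$, of which $m$ add up to $x$. By Lemma 9 all of them equal $u$, so $x=um$. □

The last step adapts the argument of [3,12].

**Lemma 15** *The relation $d=ab$ on the integers is definable.*

*Proof* Writing integers as differences, we may assume that $a,b,d\geq1$. We require that there are $u,v,w\in U$ and $y,z\in R$ with $\bar w>a+b+d$, $u=w^5$, and
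$$v-1=a(u-1)+(u-1)^2y,\qquad b(v-1)=d(u-1)+(u-1)^2z.\tag{8}$$
After expanding, every product in (8) is obtained by multiplying an element of $R$ by $v$, or once or twice by $u$. So this condition is definable by Lemmas 13 and 14.

If $d=ab$, take a small $w\in U$ and put $v:=u^a$. The binomial theorem provides $y$, and we set $z:=by$.

Conversely, (8) implies $ab-d=(u-1)(z-by)$. Suppose that $ab\ne d$. Multiplying this equation by its conjugate gives
$$(ab-d)^2\ge|(u-1)(\bar u-1)|>\bar w^5-2.$$
But $|ab-d|<\bar w^2$, and $\bar w^4<\bar w^5-2$ because $\bar w>3$. This is a contradiction. □

### 5.4 Main result

A subset of a time group is called *recursively enumerable* if its set of coordinate vectors in a basis is recursively enumerable.

**Theorem 2** *Let Γ be a finitely generated additive group of real algebraic numbers, and let $A\subseteq\Gamma\cap[0,1]$ be recursively enumerable. There is an algebraic network, with zero arc costs and unit waiting costs, that has the following properties.*

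1. *One arc has negative transit time. All other arcs have positive transit time and form an acyclic graph.*
2. *For every $\Theta\in[0,1]$, the infimum $W(\Theta)$ and the values of (LPM) and (LPM\*) are 0, and (LPM\*) has an optimal solution.*
3. *For every $\Theta\in\Gamma\cap[0,1]$,*
$$\Theta\in A\iff\text{a dynamic shortest path exists}\iff\text{strong duality holds}.$$

*Proof* By Fact A.4, the coordinate vectors of $A$ form a projection of the set of integer zeros of a polynomial. Introducing a variable for each intermediate result turns the polynomial equation into a system of linear equations and equations $d=ab$. So $A$ is definable by Lemma 15. Lemmas 6 and 7 provide the network, and Lemma 1 gives the remaining assertions. □

Let $\Theta_n:=n\sqrt2-\lfloor n\sqrt2\rfloor$ for $n\in\mathbb N$. These are distinct elements of $\mathbb Z[\sqrt2]\cap[0,1]$.

**Corollary 1** *There is a fixed algebraic network, with zero arc costs and unit waiting costs, for which no algorithm decides, given $n$, whether a dynamic shortest path with horizon $\Theta_n$ exists. The same holds for strong duality. Moreover, no computable function of $n$ bounds the least number of arcs in such a path when one exists.*

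*Proof* Apply Theorem 2 to $A=\{\Theta_n\mid n\in A_0\}$, where $A_0$ is recursively enumerable but undecidable. A shortest path is nonstop, so a computable bound on its number of arcs would allow an exhaustive search. □

**Corollary 2** *There is a real number field $F$ such that location reachability is undecidable for timed automata with two clocks and constants in $F$.*

*Proof* We use the simulation of a bounded counter by two clocks from [5]. Take the network of Corollary 1, and shift all times by an integer $\theta_0>0$ so that the windows lie in $(0,C)$ for some integer $C$. Represent the state $(v,\theta)$ by the location $v$ and the clock values $x=\theta$, $y=0$. An arc $e$ is simulated by three consecutive transitions:

- test $y=0$ and $x\in J_e$;
- test $x=C$ and reset $x$;
- test $y=C+\tau_e$ and reset $y$.

They leave $x=\theta+\tau_e$ and $y=0$. An initial transition to $s$ tests $x=\theta_0$ and resets $y$. A final transition from $t$ tests $y=0$ and $x=\theta_0+\Theta_n$. The final location is reachable if and only if the network has a nonstop walk with horizon $\Theta_n$. All constants lie in a number field that does not depend on $n$. □

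The construction needs many rationally independent transit times, and we have not tried to minimize their number. We also do not know whether Theorem 1 extends to general costs.

## A Preliminaries on logic and number theory

In algorithmic statements, a real algebraic number is given by an integer polynomial and a rational interval that isolates one of its roots. We use four classical results.

**Fact A.1** (Tarski [11]) First-order sentences over the ordered field of real numbers with real algebraic constants are decidable.

**Fact A.2** (Minkowski; see [10]) A compact convex set in $\mathbb R^n$ that is symmetric about 0 contains a nonzero point of a given lattice if its volume is at least $2^n$ times the covolume of the lattice.

**Fact A.3** (see [10]) The units of $\mathbb Z[\sqrt2]$ are the numbers $\pm(\sqrt2-1)^n$ with $n\in\mathbb Z$.

**Fact A.4** (Davis, Putnam, Robinson, Matiyasevich; see [8]) Every recursively enumerable subset of $\mathbb Z^k$ has the form $\{a\in\mathbb Z^k\mid\exists z\in\mathbb Z^m:\ g(a,z)=0\}$ for some $m$ and some polynomial $g$ with integer coefficients.

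## B Proofs of technical lemmas

*Proof (of Lemma 1)* The objective of (LPM) is nonnegative, and paths of arbitrarily small cost exist. So (LPM) has value 0. Summing the dual constraints along a path, and using monotonicity during its waiting periods, shows that each dual objective value is at most the cost of that path. The solution $\pi_v(\theta):=\theta$ is feasible and has value 0, so it is optimal.

The first two conditions are clearly equivalent, and they imply the third. Conversely, let $x$ be a solution of (LPM) with cost 0. The functions $Y_v$ are nonnegative and right-continuous, so they vanish, and $y_v=0$ for all $v$. Hence the atoms of the measures $x_e$ satisfy flow conservation at every state, with supply 1 at $(s,0)$ and demand 1 at $(t,\Theta)$.

Let $Z$ be the countable set of states that can be reached from $(s,0)$ by traversals carrying a positive atom. Suppose that $(t,\Theta)\notin Z$. The total mass is finite, so we may sum the conservation equations over $Z$. The mass of the atoms starting in $Z$ then exceeds the mass of those ending in $Z$ by 1. This is impossible, because every atom starting in $Z$ also ends in $Z$. Thus a nonstop walk to $(t,\Theta)$ exists. □

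*Proof (of Lemma 5)* As long as summands of both signs remain, take a positive one if the current point is at or below the midpoint of $I$, and a negative one otherwise. This keeps the point in $I$. The remaining summands move it monotonically to the final point, which lies in $I$. □

*Proof (of Lemma 11)* By induction and scaling, it suffices to treat $k=1$. A point $y\in(\alpha^2,\alpha]$ returns immediately, to $y-\alpha^2=\alpha f(y/\alpha)$.

For $y\in(0,\alpha^2]$ we have $f(y)=y+3\alpha-\alpha^3$, and α is then subtracted until the point lies in $(0,\alpha]$. If $y>\alpha^3$, this happens three times and gives $y-\alpha^3$. If $y\le\alpha^3$, it happens twice and gives $y+\alpha-\alpha^3$. In both cases the result is $\alpha f(y/\alpha)$. □
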